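# Dyson Brownian motion beyond simultaneous resetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biroli, Majumdar and Schehr obtained the stationary state of $N$ particles that perform Dyson Brownian motion, with index $\beta>0$ and trap stiffness $\mu\ge0$, and are all reset to the origin at the same instants. We remove the assumption of simultaneity. Uniformly chosen subsets of any size may be reset, at any position-independent rates, each particle being reset at total rate $r>0$. For every such protocol we determine the stationary state by an explicit recursion for its moments. When the protocol converges as $N\to\infty$, we determine the limiting density and full counting statistics. We also obtain the limit law of the rightmost particle, provided that a trap or total resets confine the gas and that almost-total resets are negligible. For independent resetting we find a phase transition at $\mu/r=\gamma_c=(2-\sqrt2)/4$. The fluctuations of the rightmost particle are Gumbel for $\mu=0$, Weibull for $0<\mu/r\le\gamma_c$, and Gaussian for $\mu/r>\gamma_c$. All results are proved for every $\beta>0$.

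## I. Introduction

The eigenvalues of a Gaussian random matrix behave as charges on a line that repel logarithmically in a harmonic well. This log-gas is the equilibrium state of Dyson Brownian motion (DBM), which is defined for every inverse temperature $\beta>0$ [1, 2]. For large $N$ its density is a semicircle, and its rightmost particle has Tracy–Widom fluctuations of relative size $N^{-2/3}$ [3].

Stochastic resetting interrupts a process at random times and drives it to a nonequilibrium stationary state (NESS) [4]. Resetting many particles together correlates them even if they do not interact [5]. Biroli, Majumdar and Schehr [6] applied simultaneous resetting to DBM. They found the joint distribution in the NESS and deduced the large $N$ density, extreme value statistics (EVS) and full counting statistics (FCS). They called the gas *fluffy*, because macroscopic observables fluctuate on the scale of their means. Their solution rests on renewal: each reset erases the past, so the NESS is a log-gas of random width.

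Akemann, Majumdar and Päßler [7] later realised this NESS by tridiagonal matrices. They also studied, numerically, a different process in which the matrix entries are reset independently. De Mauro, Majumdar and Schehr [8] introduced the resetting of random batches, for noninteracting particles. Resetting one particle at a time has been studied for exclusion processes [9] and through mean-field density equations [10]. We know of no solution for DBM in which some particles survive a reset. Renewal then fails, since the survivors remember the past and interact with the particles that were reset.

Here we treat all protocols that are symmetric in the particles and have constant, position-independent rates. The model of [6] is one extreme of this family, and independent resetting is the other. We study the following observables.

- **The joint distribution.** For every $N$ it is determined by a triangular recursion for its moments (Theorem 1).
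- **The density and the FCS.** For convergent protocols we determine their large $N$ limits. The gas is fluffy exactly when macroscopic fractions of it are reset at a nonvanishing rate (Theorem 2). Otherwise the density is deterministic, and its edge undergoes a phase transition (Theorem 4).
- **The EVS.** Under a confinement condition, and if almost-total resets are negligible, the rightmost particle converges to the edge of the random limiting density (Theorem 3). For independent resetting we find its fluctuations for every $\mu/r\ge0$, including the critical value (Theorem 5).

The exact large $N$ laws of [6] are a special case of Theorems 2 and 3. For a general protocol, the laws are characterised by their moments and not by closed formulas. We do not treat bulk spacings, which [6] approximates by a Wigner surmise.

As a by-product, the untrapped gas with independent resetting gives a short proof that the normal law is freely infinitely divisible. This theorem is due to Belinschi, Bożejko, Lehner and Speicher [11].

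Several ideas come from elsewhere. The parametrisation of protocols is modelled on $\Lambda$-coalescents [12]. The smoothed maximum in Section III C adapts the barrier of Batson, Spielman and Srivastava [13]. The comparison in Section III D is the classical one for travelling fronts [14]. The Appendix uses the method of characteristics for DBM [15], with random characteristics as in [16]. Lee and Schnelli [17] found a similar Weibull–Gaussian dichotomy for deformed Wigner matrices.

Section II defines the model and states the results. Section III proves them, using two lemmas established in the Appendix. Section IV concludes.

## II. The model and the main results

### A. The model

**Dynamics between resets.** Let $N\ge2$, $\beta>0$ and $\mu\ge0$. In terms of the positions $x_i$ and the constant $D$ of [6], set $y_i=x_i/\sqrt{ND}$. The ordered positions $y_{\max}=y_1\ge\dots\ge y_N$ obey

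$$dy_i=\Big(-\mu y_i+\frac1N\sum_{j\ne i}\frac1{y_i-y_j}\Big)dt+\sqrt{\frac2{\beta N}}\,dB_i .\tag{1}$$

By Cépa and Lépingle [18], Eq. (1) has a unique strong solution for every $\beta>0$ and every ordered initial condition, even with coinciding points. Each $1/|y_i-y_j|$ is locally integrable in time, so Itô's formula applies.

**Resetting protocols.** Let $\Lambda_N$ be a measure of total mass $r>0$ on $\{1/N,2/N,\dots,1\}$. For each $p$ in this set, at rate $\Lambda_N(\{p\})/p$, a uniformly chosen set $S$ of $pN$ particles is moved to the origin. The particles are then reordered. Each particle is thus reset at rate $r$. Three examples are:

- simultaneous resetting, $\Lambda_N=r\delta_1$;
- batches of $m$ particles, $\Lambda_N=r\delta_{m/N}$;
- independent resetting, $\Lambda_N=r\delta_{1/N}$.

At least one of $l\ge1$ given particles is reset at rate

$$\Phi_N(l)=\int\Big[1-\binom{N-pN}{l}\Big/\binom Nl\Big]\frac{\Lambda_N(dp)}p\ \ge r .\tag{2}$$

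For large $N$ statements, $\beta,\mu,r$ are fixed and we assume that $\Lambda_N$ converges weakly to a measure $\Lambda$ on $[0,1]$. Decomposing according to the first of the $l$ particles that lies in $S$ shows that the integrand of (2), including the factor $1/p$, converges uniformly. Hence

$$\Phi_N(l)\to\Phi(l)=\int\sum_{j=0}^{l-1}(1-p)^j\,\Lambda(dp).\tag{3}$$

**Notation.** Brackets $\langle\cdot\rangle$ denote stationary averages. We write $\nu_N=N^{-1}\sum_i\delta_{y_i}$ and $\nu_N(f)=\int f\,d\nu_N$. The $n$-th moment of $\nu_N$, or of its limit, is $m_n$. Constants $C,c$ do not depend on $N$.

### B. Main results

**Joint distribution.** Let $Y_1,\dots,Y_N$ be the positions in uniformly random order. For $k\in\mathbb N_0^N$, write $Y^k=\prod_iY_i^{k_i}$ and $|k|=\sum_ik_i$, and let $l(k)$ count the nonzero entries of $k$. Let $e_i$ be the unit vectors. For a polynomial $P$, define the polynomial $\partial_{ij}P=(P-P|_{Y_i\leftrightarrow Y_j})/(Y_i-Y_j)$.

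**Theorem 1.** *For every protocol there is a unique NESS, and it attracts every initial law. It is determined by its moments, which satisfy*

$$\big[\Phi_N(l(k))+\mu|k|\big]\langle Y^k\rangle=\frac1{\beta N}\sum_ik_i(k_i-1)\langle Y^{k-2e_i}\rangle+\frac1{2N}\sum_{i\ne j}k_i\langle\partial_{ij}Y^{k-e_i}\rangle,\qquad k\neq0.\tag{4}$$

The right side has degree $|k|-2$, so each moment is obtained in finitely many steps.

**Average density and full counting statistics.**

**Theorem 2.** *As $N\to\infty$, $\nu_N$ converges in law to a random symmetric probability measure $\nu$. Its law does not depend on $\beta$. It is determined by $U(k_1,\dots,k_l)=\langle m_{k_1}\cdots m_{k_l}\rangle$, where for $k_1,\dots,k_l\ge1$*

$$\Big[\Phi(l)+\mu\sum_ik_i\Big]U(k_1,\dots,k_l)=\sum_{i=1}^l\frac{k_i}2\sum_{a+a'=k_i-2}U(k_1,\dots,k_{i-1},a,a',k_{i+1},\dots,k_l).\tag{5}$$

*Here $a,a'\ge0$, zero arguments are deleted, and $U(\emptyset)=1$. The average density converges weakly to $\langle\nu\rangle$. For every $\ell>0$, the fraction of particles in $[-\ell,\ell]$ converges in law to $\nu([-\ell,\ell])$. Finally,*

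$$\operatorname{Var}m_2=\frac{\int p\,\Lambda(dp)}{(r+2\mu)^2\,(\Phi(2)+4\mu)},\tag{6}$$

*and $\nu$ is deterministic if and only if $\Lambda=r\delta_0$.*

**Extreme value statistics.** Let $E=\sup\operatorname{supp}\nu$ and $G(z)=\int\nu(dy)/(z-y)$.

**Theorem 3.** *Assume that $\kappa=\mu+\Lambda(\{1\})>0$ and that $\Lambda_N(\{1\})\to\Lambda(\{1\})$. Then $(\nu_N,y_{\max},\max_i|y_i|)$ converges in law to $(\nu,E,E)$, and*

$$\kappa\langle E\rangle=\langle G(E)\rangle<\infty.\tag{7}$$

The second assumption says that almost-total resets, which leave a nonempty set of $o(N)$ survivors, have vanishing rate.

For simultaneous resetting we show below that $\nu$ is a semicircle of radius $E=\sqrt{2(1-e^{-2\mu\tau})/\mu}$, where $\tau$ is exponential with rate $r$. For $\mu=0$ the radius is $2\sqrt\tau$. Theorems 2 and 3 then give the density, FCS and EVS of [6].

**The transition in the density.** Now let $\Lambda=r\delta_0$. Measure time in units of $1/r$ and $y$ in units of $r^{-1/2}$. Then $r$ becomes $1$ and $\mu$ becomes $\gamma=\mu/r$. Define

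$$V(z)=\gamma z-G(z),\qquad F(z)=\gamma(1-\gamma)z-\frac1z,\qquad\gamma_c=\frac{2-\sqrt2}4,\tag{8}$$

and, for $0<\gamma\le\gamma_c$,

$$\lambda=\frac{1-\sqrt{1-8\gamma(1-\gamma)}}2,\qquad\alpha=\frac1\lambda\ge2.\tag{9}$$

**Theorem 4.** *Let $\Lambda=r\delta_0$, in the above units.*

*(a) For $\gamma=0$ and $\operatorname{Im}z>0$,*

$$\mathcal G\big(z+G(z)\big)=\frac1z,\qquad\text{where}\quad\mathcal G(u)=e^{-u^2/2}\Big(\int_0^ue^{t^2/2}dt-i\sqrt{\pi/2}\Big).\tag{10}$$

*As $y\to\infty$,*

$$\nu([y,\infty))\sim\frac{y\,e^{-y^2/2}}{e\sqrt{2\pi}}.\tag{11}$$

*(b) For $0<\gamma\le\gamma_c$, the edge is $E=1/\sqrt{\gamma(1-\gamma)}$. For some $c=c(\gamma)>0$, as $d\downarrow0$,*

$$\nu([E-d,E])\sim\begin{cases}c\,d^{\alpha},&\gamma<\gamma_c,\\ c\,d^2/\ln^2d,&\gamma=\gamma_c.\end{cases}\tag{12}$$

*(c) For $\gamma>\gamma_c$, we have $F(E)<0$. Near the edge, $\nu$ has a density asymptotic to $\pi^{-1}\sqrt{2|F(E)|(E-y)}$.*

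The function $\mathcal G$ is the entire continuation of the Cauchy transform of the standard normal law. So (10) says that the Voiculescu transform of that law is $G$. A law is freely infinitely divisible exactly when its Voiculescu transform extends analytically to a map from the upper to the closed lower half-plane [19]. Since $G$ is such a map, the theorem of [11] follows. The corresponding free Lévy measure is $y^{-2}\nu(dy)$. Hasebe and Ueda [20] studied that measure, including its tail. What is new in (a) is its appearance as the density of a gas.

**The transition in the extremes.**

**Theorem 5.** *Consider independent resetting, with any $\beta>0$, in the above units. If $0\le\gamma\le\gamma_c$, then for each fixed $k$*

$$\big(N\nu([y_i,\infty))\big)_{i\le k}\ \text{converges in law to the first $k$ points of a unit Poisson process on $(0,\infty)$.}\tag{13}$$

*The rightmost particle has the following limit laws.*

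*(a) For $\gamma=0$,*
$$\operatorname{Prob}\Big[\tfrac12y_{\max}^2-\ln N-\tfrac12\ln\ln N+1+\tfrac12\ln\pi\le x\Big]\to e^{-e^{-x}}.$$

*(b) For $0<\gamma\le\gamma_c$ and $x\ge0$, $\operatorname{Prob}[E-y_{\max}>d_Nx]\to e^{-x^\alpha}$. Here $d_N=c'N^{-1/\alpha}$ if $\gamma<\gamma_c$, and $d_N=c'N^{-1/2}\ln N$ if $\gamma=\gamma_c$, with $c'=c'(\gamma)>0$.*

*(c) For $\gamma>\gamma_c$, $\sqrt N\,(y_{\max}-E)$ converges in law to a centred Gaussian of variance*

$$\Sigma^2=\frac1{F(E)^2}\int_E^\infty dz\;V(z)\,e^{-2\int_E^zdx/V(x)}\int\Big(\frac1{z-y}-\frac1z\Big)^2\nu(dy)\in(0,\infty).\tag{14}$$

None of these limits depends on $\beta$. By (13), level repulsion disappears at the edge when $\gamma\le\gamma_c$.

## III. Derivation of the results

### A. Joint distribution

On symmetric $C^2$ functions, the generator is

$$\mathcal LH=\frac1{\beta N}\sum_i\partial_i^2H+\frac1N\sum_{i<j}\frac{\partial_iH-\partial_jH}{y_i-y_j}-\mu\sum_iy_i\partial_iH+\int\mathbb E_S\big[H(y^S)-H(y)\big]\frac{\Lambda_N(dp)}p,\tag{15}$$

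where $y^S$ is $y$ with the coordinates in $S$ set to zero. With $\theta=1/\beta-1/2$, this gives

$$\mathcal L\,\nu_N(f)=\frac12\iint\frac{f'(x)-f'(y)}{x-y}\,d\nu_Nd\nu_N+\frac\theta N\nu_N(f'')-\mu\,\nu_N(yf')+r\big[f(0)-\nu_N(f)\big].\tag{16}$$

For even $n\ge2$, Hölder's inequality yields $\mathcal Lm_n\le(\frac12+\frac1\beta)n(n-1)m_{n-2}-rm_n$. Start the process at the origin. Localisation and induction then give, uniformly in time and in $N$,

$$\langle m_n\rangle\le C^nn!\qquad(n\text{ even}).\tag{17}$$

Next couple two ordered solutions $y,\tilde y$, using the same Brownian motions and resetting the same ranks. The interaction is minus the gradient of a convex function on the ordered chamber. Hence $|y-\tilde y|^2$ decays at rate at least $2\mu$ between resets. A reset removes the terms $i\in S$ from this sum of squares, and reordering cannot increase it. Its expectation therefore decays at rate at least $r+2\mu$.

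The semigroup is thus a strict contraction in the quadratic Wasserstein distance. Its fixed point attracts every point mass, and hence every initial law. The NESS inherits (17). It therefore has exponential moments and is determined by its moments. It also satisfies $\langle\mathcal LH\rangle=0$ whenever $H$ and its first two derivatives grow at most polynomially.

Take $H$ to be the symmetrisation of $y^k$. A reset kills a monomial if it hits one of its $l(k)$ variables, and otherwise leaves it unchanged. The last two terms of (15) therefore give $-[\mu|k|+\Phi_N(l(k))]H$. The interaction gives the symmetrisation of $N^{-1}\sum_{i\ne j}k_iy^{k-e_i}/(y_i-y_j)$. Averaging each term with its image under $y_i\leftrightarrow y_j$ yields (4). This proves Theorem 1. ∎

### B. Density and full counting statistics

Take $k=(k_1,\dots,k_l,0,\dots,0)$. By (17), $\langle\prod_im_{k_i}\rangle=\langle Y^k\rangle+O(1/N)$. On the right of (4), the terms with $i\le l<j$ give the right side of (5), and all others sum to $O(1/N)$. By (3) and induction on $|k|$, the mixed moments converge to the solution of (5).

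The bound (17) also gives tightness and uniform integrability. So any subsequential limit $\nu$ has mixed moments $U$. The measures $\langle\nu^{\otimes l}\rangle$ have exponential moments, so $U$ determines them. They in turn determine the law of $\nu$, which proves convergence.

If some $k_i$ is odd, every term on the right of (5) has an odd argument, and $U=0$ by induction. Thus $\langle m_n^2\rangle=0$ for odd $n$, and $\nu$ is almost surely symmetric.

Now average (16) with $f(y)=\ln(z-y)$, where $\operatorname{Im}z>0$, and let $N\to\infty$:

$$\tfrac12\langle G(z)^2\rangle=\mu\big(z\langle G(z)\rangle-1\big)+r\Big\langle\int[\ln z-\ln(z-y)]\,\nu(dy)\Big\rangle.\tag{18}$$

Put $z=x+i\eta$, multiply by $\eta^2$, and let $\eta\downarrow0$. We obtain $\langle\nu(\{x\})^2\rangle=0$ for every $x$. The limit of the FCS follows by the continuous mapping theorem.

Equation (5) gives $U(2)=1/(r+2\mu)$ and $U(2,2)=2U(2)/(\Phi(2)+4\mu)$. Since $2r-\Phi(2)=\int p\,d\Lambda$, this proves (6). So $\nu$ is random unless $\Lambda=r\delta_0$. If $\Lambda=r\delta_0$, then $\Phi(l)=rl$, and (5) is solved by products of the numbers defined by $m_0=1$ and

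$$(r+n\mu)\,m_n=\frac n2\sum_{a+a'=n-2}m_am_{a'}.\tag{19}$$

Hence $\nu$ is deterministic in that case. This proves Theorem 2. ∎

**Simultaneous resetting.** Here $\Phi\equiv r$. The moments of the semicircle of variance $(1-e^{-2\mu t})/(2\mu)$ satisfy $\dot m_n=\frac n2\sum_{a+a'=n-2} m_am_{a'}-n\mu m_n$, with $m_n(0)=0$ for $n\ge1$. Integration by parts shows that $\int_0^\infty re^{-rt}\prod_im_{k_i}(t)\,dt$ solves (5). This identifies $\nu$ as stated after Theorem 3.

### C. EVS for general protocols

We must exclude particles beyond $E$. We do so by applying stationarity to two smoothed maxima. The first detects single particles, while the second detects only $\nu$.

**Upper bound.** Fix $A>0$ and write $Q_k^\pm=\nu_N((b\mp y)^{-k})$ and $\bar Q_k=Q_k^++Q_k^-$. Define $b>\max_i|y_i|$ by $\bar Q_3=A$. Then $b$ is a smooth symmetric function of $y$, and $d=b-\max_i|y_i|$ satisfies

$$(NA)^{-1/3}\le d\le(2/A)^{1/3}.$$

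Implicit differentiation gives

$$\partial_ib=\frac{(b-y_i)^{-4}-(b+y_i)^{-4}}{N\bar Q_4},\qquad\sum_i|\partial_ib|\le1,\qquad\sum_i|\partial_i^2b|\le\frac{16}d.$$

So the Laplacian term in $\mathcal Lb$ is $O(N^{-2/3})$ for fixed $A$. Adding the nonnegative diagonal terms to the interaction, we bound the interaction and trap terms together by

$$-\mu b+\frac1{\bar Q_4}\sum_\pm\big[Q_1^\pm Q_4^\pm+(Q_2^\pm+\mu)Q_3^\pm\big].$$

No reset increases $b$, because $(b-y)^{-3}+(b+y)^{-3}$ is smallest at $y=0$. A total reset sends $b$ to $(2/A)^{1/3}$. Hölder's inequality gives $A/\bar Q_4\le\bar Q_2/A$ and $A/\bar Q_4\le(2/A)^{1/3}$. Thus $\langle\mathcal Lb\rangle=0$ implies

$$\big(\mu+\Lambda_N(\{1\})\big)\langle b\rangle\le\Big\langle\max_\pm Q_1^\pm+\frac{\bar Q_2^2}A\Big\rangle+(r+\mu)(2/A)^{1/3}+o(1).\tag{20}$$

The right side is bounded in $N$, so $b$ and $\max_i|y_i|$ are tight. Let $(\nu,Y_*)$ be a subsequential limit of $(\nu_N,\max_i|y_i|)$. Then $E\le Y_*$ and $\langle Y_*\rangle<\infty$.

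Along a further subsequence, $b$ converges jointly to some $b_\infty\ge Y_*$. The constraint $\bar Q_3=A$ gives uniform integrability. So for $k=1,2$, both $Q_k^\pm$ converge to $\nu((b_\infty-y)^{-k})$, while $\nu((b_\infty-y)^{-3})\le A$. The limit for $k=1$ is at most $G(E)$. By Cauchy–Schwarz, for any $h>0$ the limit for $k=2$ is at most $h^{-2}+\sqrt{AG_h}$, where $G_h=\int_{y>E-h}\nu(dy)/(E-y)$. Letting $N\to\infty$ and then $A\to\infty$ in (20), we get

$$\kappa\langle Y_*\rangle\le\langle G(E)\rangle+8\langle G_h\rangle.\tag{21}$$

**Lower bound.** For even $n$ let $H=(n^{-n}+m_n)^{1/n}$. This function of $y$ is smooth and convex. The first three terms of (15) therefore sum to at least

$$H^{1-n}\Big[\frac12\sum_{a+a'=n-2}m_am_{a'}-\frac{n-1}{2N}m_{n-2}\Big]-\mu H.$$

A reset multiplies $H$ by $(1-W)^{1/n}$, where $W=\sum_{i\in S}w_i$ and $w_i=y_i^n/(NH^n)$. We have $\sum_iw_i\le1$ and $\max_iw_i\le n^n\sqrt{m_{2n}/N}$.

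The Taylor coefficients of $1-(1-W)^{1/n}$ lie in $[0,1/n]$ and sum to $1$. So this function is at most $jW/n+W^j$ for each integer $j\ge2$. Also $\mathbb E_SW\le p$. Separating tuples of distinct indices from the others gives $\mathbb E_SW^j\le p^j+pj^2\max_iw_i$. As $N\to\infty$, the identity $\langle\mathcal LH\rangle=0$ thus yields

$$\Big\langle\frac{H^{1-n}}2\sum_{a+a'=n-2}m_am_{a'}\Big\rangle\le\Big(\mu+\frac{jr}n+\int p^{j-1}\Lambda(dp)\Big)\Big(\langle E\rangle+\frac1n\Big),$$

where the moments are now those of $\nu$.

All terms on the left are nonnegative. Since $\nu(\{0\})=0$, we have $E>0$. As $n\to\infty$, $H\to E$ and $m_{n-2-a}/H^n\to E^{-2-a}$ for each even $a$. The lower limit of the quantity averaged on the left is therefore at least $\sum_am_aE^{-1-a}=G(E)$. Fatou's lemma, followed by $j\to\infty$, gives

$$\langle G(E)\rangle\le\kappa\langle E\rangle<\infty.\tag{22}$$

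In particular, $\langle G_h\rangle\to0$ as $h\to0$. Then (21) and (22) give $\langle Y_*\rangle\le\langle E\rangle$. Hence $Y_*=E$ almost surely, and (7) holds. Any joint subsequential limit of $y_{\max}$ lies between $E$ and $Y_*$. This proves Theorem 3. ∎

### D. The transition in the density

We prove Theorem 4, except for the tails (11) and (12), which come in Section III E. Since $\nu$ is deterministic, differentiating (18) gives

$$(G-\gamma z)G'=(\gamma-1)G+\frac1z,\qquad\text{that is,}\qquad VV'=V-F.\tag{23}$$

Let $q_k(z)=\nu((z-y)^{-k})$. Differentiating (23) another $k-1$ times gives

$$kVq_{k+1}=\frac k2\sum_{a=2}^kq_aq_{k+2-a}+(k\gamma-1)q_k+z^{-k}.\tag{24}$$

**The case $\gamma=0$.** Put $u=z+G(z)$ and $\Psi=\mathcal G(u)-1/z$. We have $u'=1/(zG)$ and $\mathcal G'(u)=1-u\mathcal G(u)$. Hence $\Psi'=-uu'\Psi$, so $\Psi=Ce^{-u^2/2}$. As $z\to i\infty$, $\Psi\to0$ while $e^{-u^2/2}\to\infty$. Thus $C=0$, which is (10).

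**The case $\gamma>0$.** Theorem 3, applied to independent resetting, gives $E<\infty$ and $V(E)=0$. On $(E,\infty)$ the function $V$ is positive, increasing and concave. So (23) gives $F(E)\le0$.

Suppose that $F(E)=0$. Then $\gamma<1$ and $E=z_*:=1/\sqrt{\gamma(1-\gamma)}$. By concavity, $V'(z)$ and $V(z)/(z-E)$ have a common limit $v\in(\gamma,\infty]$ as $z\downarrow E$. Dividing (23) by $z-E$ shows that $v$ is finite and that

$$v(1-v)=F'(z_*)=2\gamma(1-\gamma).$$

This requires $8\gamma(1-\gamma)\le1$. It also gives $(v-\gamma)(1-v-\gamma)>0$, and hence $\gamma<1/2$. Therefore $\gamma\le\gamma_c$.

Conversely, let $\gamma\le\gamma_c$. Since $F$ is increasing, $E\le z_*$. Since $\lambda>\gamma$, we have $V(z)<\lambda(z-z_*)$ for large $z$. Suppose that equality holds at a largest point $z_1>z_*$. Then $V'(z_1)\le\lambda$. But strict concavity of $F$ gives

$$V'(z_1)=1-\frac{F(z_1)}{\lambda(z_1-z_*)}>1-\frac{F'(z_*)}\lambda=\lambda,$$

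a contradiction. So $0<V(z)<\lambda(z-z_*)$ for all $z>z_*$. It follows that $E=z_*$, and that $v$ is the smaller root $\lambda$.

Finally let $\gamma>\gamma_c$, so that $F(E)<0$. The inverse function of $V$ solves $dz/dV=V/(V-F(z))$, whose right side is analytic at $(V,z)=(0,E)$. Thus $V$ is an analytic function of $\sqrt{z-E}$, with $V\sim\sqrt{2|F(E)|(z-E)}$. Stieltjes inversion gives Theorem 4(c).

### E. EVS for independent resetting with $\gamma\le\gamma_c$

From now on $\Lambda_N=\delta_{1/N}$ and $g(z)=\nu_N(1/(z-y))$. We count particles in a window that moves towards the edge with the flow. Up to a small error, the count then changes only through resets.

Let $z_s=x_s+i\eta_s$, $s\ge s_0$, be a $C^1$ curve in the upper half-plane, and put $u_s(y)=(y-x_s)/\eta_s$. Define

$$P_k^\varphi(s)=\sum_{i_1,\dots,i_k\ \rm distinct}\ \prod_{a=1}^k\varphi\big(u_s(y_{i_a})\big),$$

$$\Delta_s=\frac{|\dot z_s-g(z_s)+\gamma z_s|}{\eta_s}+\eta_s\,\nu_N\big(|z_s-y|^{-3}\big)+\frac1{N\eta_s^2}.\tag{25}$$

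Call $\varphi$ *admissible* if it is smooth and nonnegative, vanishes on $(-\infty,-R]$, and is constant on $[R,\infty)$, for some $R>0$.

**Lemma 1.** *If $\varphi$ is admissible and $u_s(0)\le-R$, then*
$$\big|(\partial_s+\mathcal L+k)P_k^\varphi\big|\le C_{k,\varphi}\,\Delta_s\,P_k^{\mathbf 1_{[-R,\infty)}}.$$

*Proof.* Resets contribute exactly $-kP_k^\varphi$. The Laplacian contributes $O(1/(N\eta^2))$ for each $k$-tuple in $[-R,\infty)$.

Write $u_i=u_s(y_i)$. The trap and $\partial_s$ together move $u_i$ with velocity $-[\operatorname{Re}(\dot z+\gamma z)+u_i\operatorname{Im}(\dot z+\gamma z)]/\eta$. Only $|u_i|\le R$ matters. At the cost of the first term of (25), we replace $\dot z+\gamma z$ by $g(z)$. The velocity becomes

$$\frac1{N\eta^2}\sum_j\frac{u_i+u_j}{1+u_j^2}.$$

The term $j=i$ is $O(1/(N\eta^2))$. Adding the interaction to the other terms leaves

$$\frac k{N\eta^2}\sum_{i\ne j}P_{k-1}^{(i)}\,\frac{\varphi'(u_i)(1+u_i^2)}{(u_i-u_j)(1+u_j^2)},$$

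where superscripts now list the particles omitted from $P^\varphi$. Insert $P_{k-1}^{(i)}=P_{k-1}^{(ij)}+(k-1)\varphi(u_j)P_{k-2}^{(ij)}$ and symmetrise in $i,j$.

The second part contains the antisymmetrisation of the Lipschitz function $\varphi'(u)(1+u^2)\varphi(v)/(1+v^2)$, divided by $u-v$. This is bounded, and vanishes unless $u,v\ge-R$. It costs $O(1/(N\eta^2))$ per $k$-tuple.

With $\psi=(1+u^2)^2\varphi'$, the kernel of the first part obeys

$$\left|\frac{\psi(u)-\psi(v)}{(u-v)(1+u^2)(1+v^2)}\right|\le\frac{C\,\mathbf 1_{|u|\le R}}{(1+v^2)^{3/2}}+\frac{C\,\mathbf 1_{|v|\le R}}{(1+u^2)^{3/2}}.$$

Finally, $(N\eta^2)^{-1}\sum_j(1+u_j^2)^{-3/2}$ is the second term of (25). ∎

Let $I_s$ be $e^s$ times the image of $\nu$ under $u_s$.

**Lemma 2.** *Assume the following.*

*(H1) As $s\to\infty$, $u_s(0)\to-\infty$ and $u_{s+h}\circ u_s^{-1}\to T_h$ for each real $h$. Here either $T_hu=u-h$, or $T_hu=e^{\lambda h}u$.*

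*(H2) There are deterministic $\epsilon,\epsilon_N\ge0$ with $\int_{s_0}^\infty\epsilon<\infty$ and $\int_{s_0}^{\ln N}\epsilon_N\to0$ such that, for every $K$, all large $N$ and each $s\in[s_0,\ln N]$,*
$$\operatorname{Prob}\big[\Delta_s>C_K(\epsilon(s)+\epsilon_N(s))\big]\le N^{-K}.$$
*Moreover $\Delta_s\le N^C$ always holds on this range.*

*Then $I_s([u,\infty))$ converges to $ce^{-u}$, or respectively to $c\max(-u,0)^{1/\lambda}$, for some $c\ge0$. If $c=0$, then $I_s([-1,\infty))$ decays faster than every exponential. If $c>0$, then (13) holds.*

*Proof.* Fix an admissible $\chi$ with $\mathbf 1_{[-1,\infty)}\le\chi\le\mathbf 1_{[-2,\infty)}$. Given $\varphi$, (H1) provides $h>0$ such that $u_s\ge-R$ implies $u_{s-h}\ge-1$ for all large $s$. Put $a_k^\varphi(s)=(e^s/N)^k\langle P_k^\varphi(s)\rangle$. Stationarity, Lemma 1 and (H2) with $K$ large give

$$|\dot a_k^\varphi(s)|\le C\big(\epsilon(s)+\epsilon_N(s)\big)\,a_k^\chi(s-h)+N^{-1}\tag{26}$$

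for $s$ between a constant and $\ln N$.

Take $\varphi=\chi$ and use $a_k^\chi(s)\le e^{ks}$ on an initial interval. Gronwall's lemma then bounds $a_k^\chi(s)$ uniformly in $N$ and $s\le\ln N$. For fixed $s$, Theorem 2 gives $a_k^\varphi(s)\to I_s(\varphi)^k$. So $I_s(\chi)$ is bounded, and

$$|I_{s'}(\varphi)-I_s(\varphi)|\le C\int_s^{s'}\epsilon(t)\,I_{t-h}(\chi)\,dt.\tag{27}$$

Thus $I_s$ converges vaguely on $(-\infty,+\infty]$ to a measure $I$. By (H1), $I([u,\infty])=e^hI([T_{-h}u,\infty])$ for all $u$ and $h$. This forces the stated forms.

If $c=0$, then (27) with $s'\to\infty$ gives $\sup_{t\ge s}I_t(\chi)\le o(1)\sup_{t\ge s-h}I_t(\chi)$. Iterating gives superexponential decay.

Now let $c>0$. Integrate (26) from $s$ to $\ln N$, let $N\to\infty$, and then let $s\to\infty$. This gives $\langle P_k^\varphi(\ln N)\rangle\to I(\varphi)^k$. By approximation from above and below, the same holds when $\varphi$ is the indicator of a finite union of intervals bounded below. So the number of points $u_{\ln N}(y_i)$ in such a set converges, with all its moments, to a Poisson variable.

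Convergence of means and void probabilities on these sets implies convergence to the Poisson process of intensity $I$, by Kallenberg's criterion [21]. Finally, $N\nu([y_i,\infty))=I_{\ln N}([u_{\ln N}(y_i),\infty))$, and these tail functions converge locally uniformly. This gives (13). ∎

**The case $\gamma=0$.** Define $x=x_s$ by $s=\frac12x^2-\frac12\ln(1+x^2)$, so that $\dot x=x^{-1}+x^{-3}$. Take $\eta=1/x$. Then (H1) holds with $T_hu=u-h$.

By (16), for $n\ge1$ the stationary process satisfies

$$m_n(0)=\int_{-\infty}^0e^t\Big[\frac n2\sum_{a+a'=n-2}m_am_{a'}+\frac{n(n-1)\theta}Nm_{n-2}\Big]dt+\int_{-\infty}^0e^t\,d\mathcal M_n.$$

The martingale $\mathcal M_n$ has a Brownian part with variance rate $O(m_{2n-2}/N^2)$. It has jumps $-y_i^n/N$, each at unit rate. By the Burkholder–Rosenthal inequality and (17), the last integral is $O(N^{-1/2})$ in every $L^p$, $p<\infty$. By induction and (19), so is $m_n(\nu_N)-m_n(\nu)$. Hence, with probability at least $1-N^{-K}$, the first six moments are within $N^{-1/4}$ of their limits.

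On this event, expand $g(z)=\sum_{n\le5}m_nz^{-n-1}+z^{-6}\nu_N(y^6/(z-y))$. Since $m_2(\nu)=1$,

$$g(z_s)=x^{-1}+(1-i)x^{-3}+O(x^{-5}+N^{-1/4}x^{-2})=\dot z_s+O(x^{-5}+N^{-1/4}x^{-2}).$$

Splitting at $|y|=x/2$ bounds the second term of (25) by $8x^{-4}+64m_6x^{-4}$. So (H2) holds with $\epsilon=s^{-2}$ and $\epsilon_N=N^{-1/4}$.

Lemma 2 gives $\nu([x,\infty))=(c+o(1))\,xe^{-x^2/2}$. Therefore $m_{2n}=(c\sqrt{2\pi}+o(1))(2n+1)!!$. To find $c$, we use the numbers $\mathsf C_n$ of connected diagrams with $n$ chords. They satisfy [22]

$$\mathsf C_1=1,\qquad\mathsf C_n=(n-1)\sum_{j=1}^{n-1}\mathsf C_j\mathsf C_{n-j},\qquad\mathsf C_n\sim e^{-1}(2n-1)!!.$$

By (19), $m_{2n}=\mathsf C_{n+1}$. Hence $c=1/(e\sqrt{2\pi})$. This proves (11), and (13) for $\gamma=0$. Substituting (11) into (13) with $k=1$ gives Theorem 5(a).

**The case $0<\gamma\le\gamma_c$.** Since $V(E)=0$ and $V'(E+)=\lambda$, the function

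$$w(z)=\frac{V(z)}{z-E}=\gamma+\int\frac{\nu(dy)}{(E-y)(z-y)}\tag{28}$$

has $w(E)=\lambda$. For $\operatorname{Re}z\ge E$ it satisfies $\operatorname{Re}w\ge\gamma$ and $|w|\le\lambda$. Take $z_s=E+i\eta_s$, where $\dot\eta=-V(E+\eta)$ and $\eta_0=1$. Then $\dot\eta/\eta\to-\lambda$, so (H1) holds with $T_hu=e^{\lambda h}u$.

We first find the precise decay of $\eta$. Let $\xi=\dot\eta+\lambda\eta$, which is positive by (28). Equation (23) gives

$$\dot\xi+(1-\lambda)\xi=\frac{\eta^2}{E^2(E+\eta)}=e^{-2\lambda s+o(s)},\qquad\frac d{ds}\big(e^{\lambda s}\eta\big)=e^{\lambda s}\xi.$$

If $\lambda<1/2$, then $e^{\lambda s}\xi$ is positive and integrable. If $\lambda=1/2$, it increases to a finite positive limit. So for some $C>0$,

$$\eta_s\sim Ce^{-\lambda s}\quad(\gamma<\gamma_c),\qquad\eta_s\sim Cs\,e^{-s/2}\quad(\gamma=\gamma_c).\tag{29}$$

In both cases $\eta_s\ge c_0N^{-1/2}\ln N$ for $s\le\ln N$ and some $c_0>0$. The following estimate is proved in the Appendix.

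**Lemma 3.** *Let $0<\gamma\le\gamma_c$ and $c_0,K>0$, and put $\delta_N=\sqrt{\ln N/N}$. There is $C$ such that, for all large $N$ and each $\eta\ge c_0N^{-1/2}\ln N$,*
$$\operatorname{Prob}\big[\,|g(E+i\eta)-G(E+i\eta)|>C\delta_N\big]\le N^{-K}.$$

We check (H2) with

$$\epsilon(s)=\eta_s|w'(E+\eta_s)|=\eta_s\int\frac{\nu(dy)}{(E-y)(E-y+\eta_s)^2},\qquad\epsilon_N(s)=\frac{\delta_N}{\eta_s}.$$

Since $-\dot\eta\ge\gamma\eta$, we have $\int\epsilon\,ds\le(\lambda-\gamma)/\gamma$ and $\int_0^{\ln N}\epsilon_N\,ds=O(1/\sqrt{\ln N})$.

For the first term of (25), note that $\dot z_s+V(z_s)=i\eta\,[w(E+i\eta)-w(E+\eta)]$. By (28), this has modulus at most $2\eta\epsilon$. Replacing $G$ by $g$ adds $C\epsilon_N$ to that term.

For the second term, put $a=E-y$. Up to absolute constants,

$$|z_s-y|^{-3}\asymp\sum_{h=\eta,2\eta,4\eta,\dots}\frac1h\Big(\frac1{a^2+h^2}-\frac1{a^2+4h^2}\Big).$$

Now $\nu_N(1/(a^2+h^2))=-\operatorname{Im}g(E+ih)/h$. Apply Lemma 3 at the $O(\ln N)$ scales $h<N$, and use $|g-G|\le2/N$ at the others. This gives

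$$\eta\,\nu_N(|z_s-y|^{-3})\le C\eta\,\nu(|z_s-y|^{-3})+C\delta_N/\eta\le C(\epsilon+\epsilon_N).$$

The third term is at most $\epsilon_N$, and $\Delta_s\le N^C$ follows from $|z_s-y|\ge\eta_s$. So Lemma 2 applies.

If its constant $c$ were zero, then $\nu([E-d,E])$ would vanish faster than every power of $d$. All $q_k(E)$ would then be finite. Let $z\downarrow E$ in (24) with $k>1/\gamma$. The left side would tend to $0$ and the right side to a positive number, which is impossible.

Hence $c>0$. We obtain (13) and $\nu([E-\eta_s,E])\sim ce^{-s}$. With (29), this gives (12) and Theorem 5(b). Theorem 4 is now fully proved. ∎

### F. EVS for independent resetting with $\gamma>\gamma_c$

The Appendix constructs random points just to the right of the gas.

**Lemma 4.** *Let $\gamma>\gamma_c$ and $a>0$. There is a real random variable $z^{(a)}$, depending on the past of the stationary process, such that:*

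1. *$z^{(a)}>y_{\max}$ with probability tending to $1$;*
2. *$aN^{-0.26}\,\nu_N((z^{(a)}-y)^{-2})\to1$ in probability;*
3. *$\sqrt N(z^{(a)}-E)$ converges in law to a centred Gaussian of variance $\Sigma^2$.*

Take $a=1$ and $a=5$. With probability tending to $1$,

$$\nu_N\big((z^{(1)}-y)^{-2}\big)\ge4\,\nu_N\big((z^{(5)}-y)^{-2}\big).$$

Then $z^{(5)}>z^{(1)}$, and the ratio $(z^{(5)}-y_i)/(z^{(1)}-y_i)$ is at least $2$ for some $i$. This ratio is largest at $y_{\max}$. Therefore

$$0<z^{(1)}-y_{\max}\le z^{(5)}-z^{(1)}.$$

The variables $\sqrt N(z^{(1)}-E)$ and $\sqrt N(z^{(5)}-E)$ are asymptotically ordered and have the same limit law. Their difference therefore tends to $0$ in probability. So does $\sqrt N(z^{(1)}-y_{\max})$, which proves Theorem 5(c). ∎

## IV. Conclusion

Simultaneity is not needed to determine the stationary state of resetting DBM. The protocol enters only through the rates $\Phi_N(l)$, and the fluffiness found in [6] persists whenever macroscopic batches are reset at a nonvanishing rate. Under independent resetting the density becomes deterministic, but the Tracy–Widom law does not return at any fixed $r>0$. The edge instead passes from Gumbel to Weibull to Gaussian statistics as $\mu/r$ grows.

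Three questions remain open here: the bulk spacing distribution, the crossover to Tracy–Widom statistics when $r\to0$ with $N$, and the growth of $y_{\max}$ for general batches when $\mu=\Lambda(\{1\})=0$.

## Appendix A: Random characteristics

### 1. Equations of motion

Run the stationary process with independent resetting. Let $z(t)$ and $\zeta(t)$ solve

$$\dot z=g_t(z)-\gamma z,\qquad\dot\zeta=-V(\zeta),\qquad z(t_0)=\zeta(t_0).$$

In this appendix $Q_k=\nu_N((z-y)^{-k})$ at time $t$, and $q_k=q_k(\zeta(t))$. By (16),

$$dQ_k=\Big[\frac k2\sum_{a=2}^kQ_aQ_{k+2-a}+(k\gamma-1)Q_k+z^{-k}+\frac{k(k+1)\theta}NQ_{k+2}\Big]dt+dM_k.\tag{A1}$$

The martingale $M_k$ has jumps $[z^{-k}-(z-y_i)^{-k}]/N$. Its Brownian and jump parts have respective variance rates

$$\frac{2k^2}{\beta N^2}\,\nu_N\big(|z-y|^{-2k-2}\big),\qquad\frac1N\,\nu_N\big(|(z-y)^{-k}-z^{-k}|^2\big).\tag{A2}$$

By (24), the $q_k$ obey (A1) with $\zeta$ in place of $z$ and without the $\theta$ and martingale terms. So $X=(z-\zeta,\ Q_1-q_1)^{\mathsf T}$ satisfies

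$$dX=\mathsf BX\,dt+\begin{pmatrix}0\\1\end{pmatrix}dZ,\qquad\mathsf B=\begin{pmatrix}-\gamma&1\\-\zeta^{-2}&\gamma-1\end{pmatrix},\qquad dZ=\Big[\frac{(z-\zeta)^2}{z\zeta^2}+\frac{2\theta Q_3}N\Big]dt+dM_1.\tag{A3}$$

Let $\Pi(t,s)$ be the deterministic propagator of $\mathsf B$. At $\zeta=\infty$, the eigenvalues of $\mathsf B$ are $-\gamma$ and $\gamma-1$.

### 2. Proof of Lemma 3

The claim is trivial for $\eta\ge N$. Otherwise take $\zeta(0)=E+i\eta$. If $\operatorname{Re}\zeta\ge E$ and $\operatorname{Im}\zeta>0$, then $|G(\zeta)|<G(E)=\gamma E$, so $\operatorname{Re}V(\zeta)>0$. Backwards in time, $\zeta$ therefore stays in this quadrant. By (8) and (28), both $\operatorname{Im}\zeta$ and $|\zeta-E|$ grow backwards at exponential rate at least $\gamma$. Choose $t_0<0$ with $\operatorname{Im}\zeta(t_0)=N$. Then $|t_0|=O(\ln N)$ and $|X(t_0)|\le2/N$.

At $\zeta=E$ the eigenvalues of $\mathsf B$ are $-\lambda$ and $\lambda-1$. While $|\zeta-E|\ge1$, the matrix $\mathsf B$ differs from its value at $\infty$ by a term of uniformly bounded $L^1$ norm in time. Afterwards the same holds relative to its value at $E$. Gronwall's lemma gives $\|\Pi(t,s)\|\le Ce^{-\gamma(t-s)/2}$, uniformly in $\eta$.

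Stop the process when $|X|\ge C_1\delta_N$, with $C_1$ chosen below. Note that $\delta_N=o(\eta)$, and that $|\operatorname{Im}q_1|/\operatorname{Im}\zeta\le\lambda-\gamma\le\frac12$. So before stopping, for large $N$,

$$\operatorname{Im}z\ge\tfrac12\operatorname{Im}\zeta\ge\tfrac\eta2,\qquad|z|\ge\tfrac E2,\qquad\nu_N(|z-y|^{-2})=\frac{|\operatorname{Im}Q_1|}{\operatorname{Im}z}\le2.$$

Consequently the drift of $Z$ is at most $N^{-1/2}$ in modulus. The variance rate of $M_1$ is at most $C/N$, and its jumps are at most $C/(\sqrt N\ln N)$. These constants do not depend on $C_1$.

Apply Bernstein's inequality for martingales on each of the $O(\ln N)$ unit time intervals. With probability at least $1-N^{-K}$, the stopped $Z$ oscillates by at most $C_2\delta_N$ on all of them, where $C_2$ does not depend on $C_1$. Solve (A3), integrate by parts on each interval, and sum using the decay of $\Pi$. This gives $|X|\le CC_2\delta_N$ up to and including the stopping time. If $C_1>CC_2$, the process is therefore not stopped by time $0$.

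At time $0$ we have $|g'|\le8$ on the segment from $z$ to $\zeta$. Hence $|g(\zeta)-G(\zeta)|\le9C_1\delta_N$. ∎

### 3. Proof of Lemma 4

**Setup.** Since $V$ vanishes like a square root, there is a real solution $\zeta(t)>E$, $t<0$, that reaches $E$ at $t=0$. Put $\sigma=\min(1,|t|)$. Equations (23) and (24) give

$$\zeta\asymp e^{\gamma|t|},\qquad V(\zeta)\asymp\sigma\zeta,\qquad q_2\asymp\sigma^{-1}\zeta^{-2},\qquad q_3\asymp(\sigma\zeta)^{-3}.$$

As $t\uparrow0$, they also give $q_2\sim1/|t|$ and $\zeta-E\asymp t^2$. Fix $\omega$ with $\max(0,\gamma-1)<\omega<\gamma$. Since $\zeta^{-2}$ is integrable and $\Pi(s,s)$ is the identity,

$$\|\Pi(t,s)\|\le Ce^{\omega|s|},\qquad|\Pi_{12}(t,s)|\le C\sigma(s)e^{\omega|s|}\qquad(s\le t\le0).\tag{A4}$$

Define $t_0$ by $\zeta(t_0)=N$, and put $t_1=-aN^{-0.26}$. Shift the stationary process so that the observation time is $t_1$. We will take $z^{(a)}=z(t_1)$. By Theorem 3, we may restrict to the event that $\max_i|y_i|\le E+1$ at time $t_0$. On this event $Q_k/q_k=1+O(1/N)$ at $t_0$, and $X(t_0)=O(N^{-2})$.

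Put $\rho=Q_2/q_2-1$ and $R=Q_3/q_3$. Stop when one of the inequalities

$$R<N^{0.01},\qquad|X|<N^{-0.4},\qquad|\rho|<N^{-0.01}$$

first fails. Before that time $z\asymp\zeta$, and

$$\frac1{z-y_{\max}}\le(NQ_3)^{1/3}\le\frac{CN^{0.34}}{\sigma\zeta},\qquad Q_4\le\frac{CN^{0.35}}{(\sigma\zeta)^4},\qquad Q_6\le NQ_3^2\le\frac{CN^{1.02}}{(\sigma\zeta)^6}.\tag{A5}$$

In particular, $z$ stays to the right of all particles. We show that stopping by time $t_1$ has probability $o(1)$. All processes below are stopped, and martingales are bounded by (A2), (A5) and Doob's inequality.

**The bound on $R$.** By (A1), the drift of $R$ is at most

$$\big(3N^{-0.01}q_2+CN^{-0.32}(\sigma\zeta)^{-2}\big)R+C.$$

The coefficient of $R$ has integral $o(1)$ on $[t_0,t_1]$. So the stopped $R$ has expectation $O(\ln N)$. By Markov's inequality, it reaches $N^{0.01}$ with probability $o(1)$.

**The bound on $X$.** By (A4), the function $s\mapsto\Pi(t,s)/\zeta(s)$ and its derivative are bounded. Integration by parts in (A3) gives

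$$\sup|X|\le C\ln N\,\Big(N|X(t_0)|+\sup\Big|\int\zeta\,dZ\Big|\Big).$$

The two drift terms contribute $O(N^{-0.8})$ and $O(N^{-0.47})$ to $\int\zeta\,dZ$. Its Brownian variance is $O(N^{-0.87})$, and its jump variance is $O(N^{-1}\ln N)$. Hence $\sup|X|\le N^{-0.43}$ with probability $1-o(1)$.

**The bound on $\rho$.** Let $W=\exp(-\int_{t_0}^tQ_2)$. We have $\frac d{dt}\ln(e^{\gamma t}V(\zeta))=-q_2$ and $\int|Q_2-q_2|\,dt=o(1)$. Thus $W\asymp\sigma$. By (A1),

$$d(W\rho)=-\frac{W\rho}{\zeta^2q_2}\,dt+d\tilde Z,\qquad d\tilde Z=\frac W{q_2}\Big[\Big(z^{-2}-\zeta^{-2}+\frac{6\theta Q_4}N\Big)dt+dM_2\Big].$$

The first term is a damping, so $\sup|W\rho|\le|\rho(t_0)|+2\sup|\tilde Z|$, where $\tilde Z(t_0)=0$. Since $W/q_2\asymp(\sigma\zeta)^2$, the total drift of $\tilde Z$ is $O(N^{-0.39})$. Its Brownian variance is $O(N^{-0.72})$, and its jump variance is $O(N^{-0.65}\ln N)$. With probability $1-o(1)$, therefore, $\sup|W\rho|\le N^{-0.32}$, and so $\sup|\rho|\le CN^{-0.06}$.

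These three estimates hold up to and including the stopping time. So stopping has probability $o(1)$, and on the exceptional events we set $z^{(a)}=E$. This proves statements 1 and 2.

**The Gaussian limit.** Since $\zeta(t_1)-E=O(N^{-0.52})$, Eq. (A3) gives

$$z(t_1)-E=\int_{t_0}^{t_1}\Pi_{12}(t_1,s)\,dZ(s)+O(N^{-0.52}).$$

By the second bound in (A4), the drift contributes $O(N^{-0.73})$, and the Brownian part has variance $O(N^{-1.39})$. Both are negligible on the scale $N^{-1/2}$.

The jump martingale, multiplied by $\sqrt N$, has jumps $O(N^{-0.16})$. Its predictable quadratic variation is

$$\int_{t_0}^{t_1}\Pi_{12}(t_1,s)^2\Big(Q_2-\frac{2Q_1}z+\frac1{z^2}\Big)ds.$$

The integrand is at most $Ce^{-2(\gamma-\omega)|s|}$. With $J(s)=\Pi_{12}(0,s)$, the integral therefore converges in probability to

$$\int_{-\infty}^0J(s)^2\int\Big(\frac1{\zeta-y}-\frac1\zeta\Big)^2\nu(dy)\,ds\in(0,\infty).\tag{A6}$$

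The martingale central limit theorem gives a centred Gaussian limit with this variance.

It remains to identify $J$. From $\partial_s\Pi=-\Pi\mathsf B$ we get

$$\ddot J-\dot J+F'(\zeta)J=0,\qquad J(0)=0,\qquad\dot J(0)=-1.$$

Equation (23) says that $\ddot\zeta+\dot\zeta+F(\zeta)=0$. Differentiating it shows that $e^s\dot\zeta$ solves the same differential equation as $J$. Since $\dot\zeta(0)=0$ and $\ddot\zeta(0)=|F(E)|$, we find $J(s)=e^sV(\zeta(s))/|F(E)|$. The substitution $s=-\int_E^\zeta dx/V(x)$ turns (A6) into (14). This proves statement 3. ∎
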